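\documentclass[onecolumn]{article}
\usepackage{algorithm,algcompatible,amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\reg}{\mathbf{Reg}^d_T}
\newcommand{\prox}{\mathrm{prox}}
\newcommand{\xs}{x^{\star}}
\newcommand{\sd}{s^{\star}}
\newcommand{\hh}{\widetilde h}
\newcommand{\gt}{\widetilde g}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\I}{\mathcal I}
\newcommand{\J}{\mathcal J}
\newcommand{\G}{\mathcal G}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}

\title{\Large\bf Minimax dynamic regret of online splitting\\ for sparse time-varying optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sparse time-varying optimization requires tracking the minimizer of a changing $\ell_1$-regularized cost with a few iterations per time step. The known dynamic regret bound for online Douglas-Rachford splitting contains linear and squared path lengths, and depends on the dimension and on the size of the data. In this paper, we show that a parallel splitting with the same cost per iteration needs only the squared path lengths of the primal and dual solutions. The bound is dimension-free, holds for every closed convex regularizer, and does not require bounded data. We then determine, up to universal constants, the minimax regret of deterministic algorithms as a function of the two squared path lengths, the curvature bounds, and the number of iterations per time step. The lower bound holds for $\ell_1$-regularized quadratic costs in high dimension.
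\end{abstract}

\section{Introduction}
Many tasks in identification, control and signal processing lead to a stream of optimization problems $\min f_t$, with too little time to solve each one. An online algorithm commits to an action before $f_t$ is disclosed, and then spends a few iterations on $f_t$. Its dynamic regret is the total excess loss over the minimizers $\xs_t$.

For smooth, strongly convex costs, the dynamic regret is at most of the order of the path length $\sum_t\|\xs_t-\xs_{t-1}\|$ \cite{mok16}. If the gradients at the minimizers are small, it is also bounded by the \emph{squared} path length $\sum_t\|\xs_t-\xs_{t-1}\|^2$ \cite{zha17,zhao21}. This matters for slow systems: a drift of size $\epsilon$ then costs $\epsilon^2$ per step, instead of $\epsilon$.

Sparse problems fall outside the second result, because their minimizers lie where the $\ell_1$ norm is not differentiable. Linear path-length bounds are available for proximal gradient methods \cite{fox18,dix19}; see also \cite{hou23} and the survey \cite[Section 10.3]{bal26}. Fosson \cite{fos20} introduced an online Douglas-Rachford splitting (O-DR), and bounded its regret by a combination of linear and squared path lengths.

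Our purpose is to remove the linear terms from \cite[Theorem 1]{fos20} and to find the best bound in the remaining quantities. Let $S_x$ and $S_s$ be the squared path lengths of the primal and dual solutions. Let $\sigma\le\beta$ bound the curvature of the smooth part of the cost, and let $r$ be the number of iterations per time step. We prove that the minimax regret is of order
\begin{equation}\label{rate}
\Psi(S_x,S_s):=\beta N S_x+\sqrt{N S_xS_s},
\end{equation}
where
\begin{equation}\label{defN}
K:=\max\Big\{1,\frac{\beta}{\sigma r^2}\Big\},\quad
\omega:=\sqrt{\frac{S_s}{\sigma\beta S_x}},\quad
N:=\min\big\{K,\max\{1,\sqrt{K\omega}\}\big\}.
\end{equation}
A parallel splitting attains this rate when $N<K$, and a restarted fast thresholding method attains it when $N=K$. In the range $1/K\le\omega\le K$, the optimal regret is proportional to $S_x^{3/4}S_s^{1/4}$. We are not aware of an earlier lower bound that separates the primal from the dual drift in this setting.

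Section \ref{sec:ps} states the problem and reviews known bounds. Sections \ref{sec:pdr} and \ref{sec:apdr} present and analyze the parallel splitting. Sections \ref{sec:fist} and \ref{sec:afist} do the same for the thresholding method. Section \ref{sec:mm} proves the minimax theorem, and Section \ref{sec:con} concludes.

\section{Problem statement}\label{sec:ps}
We consider the problems
\begin{equation}\label{prob}
\min_{x\in\R^n}f_t(x),\qquad f_t:=h_t+g,\qquad t=1,\dots,T.
\end{equation}
\begin{assumption}\label{ass}
The function $g$ is proper, closed and convex. Each $h_t:\R^n\to\R$ is $\sigma$-strongly convex and $\beta$-smooth, with $0<\sigma\le\beta$.
\end{assumption}
We write $\kappa:=\beta/\sigma$, and $\|\cdot\|$ is the Euclidean norm. The case studied in \cite{fos20}, which includes the Elastic-net, is
\begin{equation}\label{quad}
h_t(x)=\tfrac12x^\top Q_tx+\phi_t^\top x,\quad \sigma I\preceq Q_t\preceq\beta I,\qquad g(x)=\lambda\|x\|_1,\quad\lambda>0.
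\end{equation}
As usual, $\prox_{\gamma g}(z)$ is the minimizer of $\gamma g(x)+\frac12\|x-z\|^2$. In case \eqref{quad}, it is a soft thresholding, and $\prox_{\gamma h_t}(z)=(I+\gamma Q_t)^{-1}(z-\gamma\phi_t)$.

\subsection{Performance metric and path lengths}
The action $x_t$ is chosen before any information on $h_t$ is available, and
\[
\reg:=\sum_{t=1}^T\big(f_t(x_t)-f_t(\xs_t)\big).
\]
The \emph{dual solution} at time $t$ is $\sd_t:=-\nabla h_t(\xs_t)\in\partial g(\xs_t)$. The algorithm is given an initial pair, denoted by $(\xs_0,\sd_0)$, with $\sd_0\in\partial g(\xs_0)$. In case \eqref{quad}, the pair $(0,0)$ is admissible. We set
\[
\Delta_{x,t}:=\|\xs_t-\xs_{t-1}\|,\qquad P_x:=\sum_{t=1}^T\Delta_{x,t},\qquad S_x:=\sum_{t=1}^T\Delta_{x,t}^2,
\]
and we define $\Delta_{s,t}$ and $S_s$ in the same way from $\sd_t$. The initial error is thus counted as the first increment.

We split the excess loss as $f_t(x)-f_t(\xs_t)=\hh_t(x)+\gt_t(x)$, where
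\[
\hh_t(x):=h_t(x)-h_t(\xs_t)+\ip{\sd_t}{x-\xs_t},\quad
\gt_t(x):=g(x)-g(\xs_t)-\ip{\sd_t}{x-\xs_t}.
\]
Both $\hh_t$ and its gradient vanish at $\xs_t$. Dropping the index $t$, the standard inequalities for convex functions \cite[Section 2.1]{nes04} give
\begin{gather}
\tfrac1{2\beta}\|\nabla\hh(x)\|^2\le\hh(x)\le\ip{\nabla\hh(x)}{x-\xs}-\tfrac1{2\beta}\|\nabla\hh(x)\|^2,\label{F1}\\
\hh(x)\ge\tfrac\sigma2\|x-\xs\|^2,\qquad\ip{\nabla\hh(x)}{x-\xs}\ge\sigma\|x-\xs\|^2,\label{F2}\\
0\le\gt(x)\le\ip{s-\sd}{x-\xs}\quad\text{for }s\in\partial g(x).\label{F3}
\end{gather}

\subsection{Summary of earlier regret bounds}
Table \ref{tab} lists the closest results. For constrained smooth problems, the bound of \cite{zha17,zhao21} involves the size of the dual solutions, whereas ours involve only their variation.

Other lines of work use different benchmarks. Against arbitrary comparators with path length $P$, the optimal rate for strongly convex Lipschitz costs is $\widetilde O(1+T^{1/3}P^{2/3})$ \cite{baby22,wang26}. When the comparators are the minimizers and $P\le T$, this does not improve on $O(1+P)$. Bounds based on the variation of the function values \cite{zhao21,kam26} are not comparable with path-length bounds in general.

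\begin{table}[ht]
\centering\small
\caption{Dynamic regret for strongly convex costs. In the first four rows, constants and initial errors are omitted.}\label{tab}
\begin{tabular}{|l|l|l|l|}
\hline
&Cost&Iterations&Order of $\reg$\\\hline
\cite{mok16}&smooth, constrained&1&$P_x$\\
\cite{zha17,zhao21}&smooth, constrained&$O(\kappa)$&$\min\{P_x,\ S_x+\sum_t\|\sd_t\|^2\}$\\
\cite{dix19}&composite, Lipschitz $g$&1&$P_x$\\
\cite{fos20}&\eqref{quad}, bounded data&$r$&$P_x+P_z+S_x+S_z$\\\hline
Theorem \ref{th:pdr}&composite&$r$&$S_x+S_z$\\
Theorem \ref{th:main}&composite&$r$&$\Psi(S_x,S_s)$, optimal\\\hline
\end{tabular}
\end{table}

\subsection{O-DR and its linear terms}
With $r=1$, O-DR plays $x_t$ and updates
\[
u_t=\prox_g(2x_t-z_t),\qquad z_{t+1}=z_t+2(u_t-x_t),\qquad x_{t+1}=\prox_{h_t}(z_{t+1}).
\]
Its fixed point at time $t$ is $z^\star_t=\xs_t-\sd_t$, whose path lengths we denote by $P_z$ and $S_z$. For Problem \eqref{quad} with bounded $\phi_t$, \cite[Theorem 1]{fos20} states that
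\begin{equation}\label{old}
\reg\le\eta_0+\eta_1P_z+\eta_2S_z+\eta_3P_x+\eta_4S_x,
\end{equation}
where $\eta_1$ and $\eta_3$ grow with $\lambda\sqrt n$ and with the bounds on the data. A finer analysis of O-DR cannot remove the linear terms.

\begin{proposition}
For $T\ge3$, there is an instance of \eqref{quad} with $n=1$, $S_x=0$ and $S_s\le4\lambda^2$ on which O-DR, with $r=1$ and $x_1=z_1=0$, has $\reg\ge\lambda^2(T-2)/\sqrt T$.
\end{proposition}
\begin{proof}
Take $Q_t=1$, $\phi_t=(-1)^t\lambda/\sqrt T$ and the initial pair $(0,0)$. Then $\xs_t=0$ and $\sd_t=-\phi_t$. For $t\ge2$, we have $2x_t-z_t=-\phi_{t-1}$. Hence $u_t=0$, $z_{t+1}=\phi_{t-1}$ and $x_{t+1}=\phi_{t+1}$. Thus $f_t(x_t)-f_t(0)\ge\lambda^2/\sqrt T$ for $t\ge3$.
\end{proof}

\section{O-PDR: Online parallel Douglas-Rachford splitting}\label{sec:pdr}
We first describe the batch iteration for $h+g$. It keeps a primal estimate $p$ and a dual estimate $q$. Given $\gamma>0$, it computes
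\begin{equation}\label{step}
\begin{aligned}
u&=\prox_{\gamma g}(p+\gamma q),&y&=\prox_{\gamma h}(p-\gamma q),\\
p^+&=\frac{u+y}2,&q^+&=q+\frac{y-u}{2\gamma}.
\end{aligned}
\end{equation}
In case \eqref{quad}, this takes one thresholding and one linear solve, like an iteration of O-DR.

The online version is Algorithm \ref{alg:pdr}. It plays the point $u$ of the first iteration, which does not depend on $h_t$. It passes a weighted mean of the iterates to the next time step. The weights are chosen to give the optimal dependence on $r$.

\begin{algorithm}[ht]
\caption{O-PDR for Problem \eqref{prob}}\label{alg:pdr}
\begin{algorithmic}[1]
\STATEx \textbf{input}: $\gamma>0$, $(p_1,q_1)=(\xs_0,\sd_0)$, weights $\theta_k=(2(r-k)+1)/r^2$
\FOR{$t=1,\dots,T$}
\STATE play $x_t=\prox_{\gamma g}(p_t+\gamma q_t)$, and set $(p^0,q^0)=(p_t,q_t)$
\STATE for $k=1,\dots,r$, obtain $(p^k,q^k)$ from $(p^{k-1},q^{k-1})$ by \eqref{step} with $h=h_t$
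\STATE $(p_{t+1},q_{t+1})=\sum_{k=1}^r\theta_k(p^k,q^k)$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Related literature}
Iteration \eqref{step} is Spingarn's method of partial inverses for two operators \cite{spi83}, that is, Douglas-Rachford splitting in a product space \cite{eck92}. It is classical that it decreases the distance to the primal-dual solution. Tracking errors of online ADMM have been bounded through the drift of the solutions in \cite{lin14,zdh20}. What we need in addition is that the decrease of the distance controls the excess loss, the primal error and the dual error, each with its own constant.

\section{Dynamic regret analysis for O-PDR}\label{sec:apdr}
We study one iteration, then one time step, and then the whole horizon. Let
\[
E_t(p,q):=\|p-\xs_t\|^2+\gamma^2\|q-\sd_t\|^2,\qquad\Gamma:=\max\{1/\gamma,4\beta\}.
\]

\begin{lemma}\label{lem:step}
Consider \eqref{step} with $h=h_t$, and let $D:=E_t(p,q)-E_t(p^+,q^+)$. Then
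\begin{align*}
(a)\quad&f_t(u)-f_t(\xs_t)\le\Gamma D,\\
(b)\quad&\|p^+-\xs_t\|^2\le\big(1+\tfrac1{\gamma\sigma}\big)D,\\
(c)\quad&\gamma^2\|q^+-\sd_t\|^2\le(1+\gamma\beta)D.
\end{align*}
\end{lemma}
\begin{proof}
We drop the index $t$. Put $a=p-\xs$, $b=\gamma(q-\sd)$, $d_g=u-p$ and $d_h=y-p$. The optimality conditions of the two proximal steps are
\[
s:=q-d_g/\gamma\in\partial g(u),\qquad\gamma\nabla\hh(y)=-(b+d_h).
\]
Define the non-negative quantities
\begin{align*}
m_g&:=\gamma\ip{s-\sd}{u-\xs}=\ip{b-d_g}{a+d_g},\\
m_h&:=\gamma\ip{\nabla\hh(y)}{y-\xs}=-\ip{b+d_h}{a+d_h},\\
\delta&:=\tfrac12\|d_g\|^2+\tfrac12\|d_h\|^2=\tfrac14\|d_g+d_h\|^2+\tfrac14\|d_g-d_h\|^2.
\end{align*}
The new errors are $a^+=a+(d_g+d_h)/2$ and $b^+=b+(d_h-d_g)/2$. Expanding the squares gives
\begin{equation}\label{energy}
D=-\ip a{d_g+d_h}-\ip b{d_h-d_g}-\delta=m_g+m_h+\delta.
\end{equation}
By \eqref{F3}, $\gt(u)\le m_g/\gamma$. By smoothness, Young's inequality and \eqref{F1},
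\[
\hh(u)\le\hh(y)+\tfrac1{2\beta}\|\nabla\hh(y)\|^2+\beta\|u-y\|^2\le m_h/\gamma+4\beta\delta.
\]
Together with \eqref{energy}, this proves $(a)$.

Next, \eqref{F2} gives $\|a+d_h\|^2\le m_h/(\gamma\sigma)$, and \eqref{F1} gives $\|b+d_h\|^2\le\gamma\beta m_h$. Since $a^+=(a+d_h)+(d_g-d_h)/2$ and $b^+=(b+d_h)-(d_g+d_h)/2$, we get
\[
\|a^+\|\le\sqrt{m_h/(\gamma\sigma)}+\sqrt\delta,\qquad\|b^+\|\le\sqrt{\gamma\beta m_h}+\sqrt\delta.
\]
The Cauchy-Schwarz inequality and \eqref{energy} yield $(b)$ and $(c)$.
\end{proof}

\begin{lemma}\label{lem:round}
Let $A:=\frac4r(1+\frac1{\gamma\sigma})$ and $B:=\frac4r(1+\gamma\beta)$. For O-PDR, there are numbers $D_t\ge0$ such that
\begin{gather*}
f_t(x_t)-f_t(\xs_t)\le\Gamma D_t,\qquad E_t(p_{t+1},q_{t+1})\le E_t(p_t,q_t)-D_t,\\
\|p_{t+1}-\xs_t\|^2\le AD_t,\qquad\gamma^2\|q_{t+1}-\sd_t\|^2\le BD_t.
\end{gather*}
\end{lemma}
\begin{proof}
Let $D^k\ge0$ be the decrease of $E_t$ at iteration $k$. Let $\Theta_k:=\sum_{j=k}^r\theta_j=(r-k+1)^2/r^2$, and set $D_t:=\sum_k\Theta_kD^k$. Since $\Theta_1=1$, the first inequality follows from Lemma \ref{lem:step}$(a)$. By convexity,
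\[
E_t(p_{t+1},q_{t+1})\le\sum_k\theta_k\Big(E_t(p_t,q_t)-\sum_{j\le k}D^j\Big)=E_t(p_t,q_t)-D_t.
\]
Since $\theta_k^2/\Theta_k\le4/r^2$, the Cauchy-Schwarz inequality and Lemma \ref{lem:step}$(b)$ give
\[
\|p_{t+1}-\xs_t\|^2\le\Big(\sum_k\frac{\theta_k^2}{\Theta_k}\Big)\sum_k\Theta_k\|p^k-\xs_t\|^2\le AD_t.
\]
The dual bound follows in the same way from Lemma \ref{lem:step}$(c)$.
\end{proof}

These lemmas lead to the first regret bound.

\begin{theorem}\label{th:pdr}
Under Assumption \ref{ass}, for all $\gamma>0$ and $r\ge1$, O-PDR satisfies
\[
\reg\le34\,\Gamma\Big[\Big(1+\frac1{r\gamma\sigma}\Big)S_x+\gamma^2\Big(1+\frac{\gamma\beta}r\Big)S_s\Big].
\]
\end{theorem}
Since $S_s\le2S_x+2S_z$, the choice $\gamma=1$, which needs no knowledge of the problem, already gives a bound of the form \eqref{old} with $\eta_1=\eta_3=0$. Its constants do not depend on $n$, $\lambda$ or the size of $\phi_t$. For instance, if the increments of the solutions are of order $t^{-1/2}$, the bound drops from $O(\sqrt T)$ to $O(\log T)$.
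\begin{proof}
Let $V_t:=E_t(p_t,q_t)$. For $t<T$, the triangle inequality and Lemma \ref{lem:round} give
\begin{align*}
V_{t+1}&\le V_t-D_t+2\sqrt{AD_t}\,\Delta_{x,t+1}+\Delta_{x,t+1}^2+2\gamma\sqrt{BD_t}\,\Delta_{s,t+1}+\gamma^2\Delta_{s,t+1}^2\\
&\le V_t-\tfrac12D_t+(1+4A)\Delta_{x,t+1}^2+(1+4B)\gamma^2\Delta_{s,t+1}^2.
\end{align*}
Moreover, $V_1=\Delta_{x,1}^2+\gamma^2\Delta_{s,1}^2$ and $D_T\le V_T$. Summing over $t$,
\[
\sum_{t=1}^TD_t\le2(1+4A)S_x+2(1+4B)\gamma^2S_s.
\]
Finally, $\reg\le\Gamma\sum_tD_t$, $1+4A\le17(1+\frac1{r\gamma\sigma})$ and $1+4B\le17(1+\frac{\gamma\beta}r)$.
\end{proof}

The step size trades the primal drift against the dual drift.

\begin{corollary}\label{cor:tuned}
Let $K>1$. For any $N\in[1,K]$, O-PDR with $\gamma=1/(r\sigma N)$ satisfies
\begin{equation}\label{tuned}
\reg\le272\Big(\beta NS_x+\frac{K^2}{\sigma N^3}S_s\Big).
\end{equation}
\end{corollary}
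\begin{proof}
In Theorem \ref{th:pdr}, we have $1/(r\gamma\sigma)=N\ge1$, $\gamma\beta/r=K/N\ge1$, $\Gamma=4\beta$ and $\gamma^2=K/(\sigma\beta N^2)$.
\end{proof}

If one linear term is accepted, strong convexity can be dropped. This covers the Lasso with compressed measurements, which is excluded in \cite{fos20}.

\begin{proposition}
Let each $h_t$ be convex and $\beta$-smooth. Suppose that $\xs_0$ and the chosen minimizers $\xs_t$ lie in a known closed convex set $\mathcal X$ of diameter $R$. If O-PDR also projects each $p_{t+1}$ onto $\mathcal X$, then
\[
\reg\le\Gamma\big[4RP_x+18\gamma^2(1+\gamma\beta/r)S_s\big].
\]
\end{proposition}
\begin{proof}
In Lemma \ref{lem:round}, only the bound involving $A$ uses $\sigma>0$, and the projection preserves the other three. For $p\in\mathcal X$, we have $\|p-\xs_{t+1}\|^2\le\|p-\xs_t\|^2+2R\Delta_{x,t+1}$. Hence
\[
V_{t+1}\le V_t-\tfrac12D_t+2R\Delta_{x,t+1}+(1+2B)\gamma^2\Delta_{s,t+1}^2.
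\]
We sum as before, using $\Delta_{x,1}^2\le R\Delta_{x,1}$ and $1+2B\le9(1+\gamma\beta/r)$.
\end{proof}

\section{O-FIST: Online fast iterative soft thresholding}\label{sec:fist}
When the dual solution moves much faster than the primal one, it is better not to keep a dual estimate. For this regime we use the proximal gradient map
\[
\G_t(x):=\prox_{g/\beta}\big(x-\nabla h_t(x)/\beta\big)
\]
and its acceleration FISTA \cite{bec09}, restarted at each time step. Restarted acceleration was used to bound tracking errors in \cite{mad21}.

From a point $o_0$, FISTA sets $\tau_1=1$, $o_1=\G_t(o_0)$, and
\[
\tau_{k+1}=\frac{1+\sqrt{1+4\tau_k^2}}2,\qquad o_{k+1}=\G_t\Big(o_k+\frac{\tau_k-1}{\tau_{k+1}}(o_k-o_{k-1})\Big).
\]
Let $v_k:=\tau_ko_k-(\tau_k-1)o_{k-1}$. It is known that $\tau_k\ge(k+1)/2$ and
\begin{equation}\label{fista}
\frac{2\tau_k^2}\beta\big(f_t(o_k)-f_t(\xs_t)\big)+\|v_k-\xs_t\|^2\le\|o_0-\xs_t\|^2;
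\end{equation}
see \cite[Lemmas 4.1, 4.3 and proof of Theorem 4.4]{bec09}, or \cite[proof of Theorem 10.34]{bec17}. We use the output
\[
\mathcal F_t^k(o_0):=\frac{v_k+\mu_ko_k}{1+\mu_k},\qquad\mu_k:=\frac{\tau_k^2}\kappa.
\]
Algorithm \ref{alg:fist} evaluates at most $r$ gradients per time step. For $r\le2$, it is the online proximal gradient method of \cite{fox18,dix19}.

\begin{algorithm}[ht]
\caption{O-FIST for Problem \eqref{prob}}\label{alg:fist}
\begin{algorithmic}[1]
\STATEx \textbf{input}: $\sigma$, $\beta$, $x_1=\xs_0$
\FOR{$t=1,\dots,T$}
\STATE play $x_t$
\STATE $x_{t+1}=\G_t(x_t)$ if $r\le2$, and $x_{t+1}=\G_t\big(\mathcal F_t^{r-2}(\G_t(x_t))\big)$ if $r\ge3$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\section{Dynamic regret analysis for O-FIST}\label{sec:afist}
We again compare the loss with the decrease of a squared distance.

\begin{lemma}\label{lem:pg}
Let $x^+=\G_t(x)$ and $D:=\|x-\xs_t\|^2-\|x^+-\xs_t\|^2$. There is $s^+\in\partial g(x^+)$ such that
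\begin{equation}\label{pg}
D\ge\tfrac2\beta\big(\gt_t(x^+)+\hh_t(x)\big)+\tfrac1{\beta^2}\|s^+-\sd_t\|^2.
\end{equation}
Moreover, $\|x-x^+\|^2\le2D$ and $\|x-\xs_t\|^2\le\kappa D$. Finally, for $k\ge1$,
\begin{equation}\label{fcontr}
(1+\mu_k)\|\mathcal F_t^k(x)-\xs_t\|^2\le\|x-\xs_t\|^2.
\end{equation}
\end{lemma}
\begin{proof}
We drop the index $t$. Let $d=x-x^+$, $G=\nabla\hh(x)$ and $s^+=\beta d-\nabla h(x)\in\partial g(x^+)$. Then $\beta d=G+s^+-\sd$, and
\begin{align*}
D&=2\ip d{x^+-\xs}+\|d\|^2\\
&=\tfrac2\beta\big(\ip{s^+-\sd}{x^+-\xs}+\ip G{x-\xs}-\ip Gd\big)+\|d\|^2\\
&\ge\tfrac2\beta\big(\gt(x^+)+\hh(x)\big)+\|d-G/\beta\|^2
\end{align*}
by \eqref{F1} and \eqref{F3}. This is \eqref{pg}. With \eqref{F1}, it gives $\beta^2D\ge\|G\|^2+\|s^+-\sd\|^2\ge\beta^2\|d\|^2/2$. With \eqref{F2}, it gives $\kappa D\ge\|x-\xs\|^2$.

By \eqref{F2}, the left-hand side of \eqref{fista} is at least $\mu_k\|o_k-\xs\|^2+\|v_k-\xs\|^2$. Then \eqref{fcontr} follows from the convexity of the squared norm.
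\end{proof}

\begin{theorem}\label{th:fist}
Under Assumption \ref{ass}, O-FIST satisfies
\[
\reg\le76\,\beta KS_x+9\sqrt K\,\min\Big\{\sqrt{S_xS_s},\ P_x\max_t\Delta_{s,t}\Big\}.
\]
\end{theorem}
In case \eqref{quad}, we have $\Delta_{s,t}\le2\lambda\sqrt n$. Thus O-FIST satisfies a bound of the form \eqref{old} with $\eta_1=\eta_3=0$, and at the same time one with $\eta_1=\eta_2=0$.
\begin{proof}
Let $\varepsilon_t=\|x_t-\xs_t\|$, $\varepsilon_t'=\|x_{t+1}-\xs_t\|$, $D_t=\varepsilon_t^2-(\varepsilon_t')^2$ and $D_0=0$. By Lemma \ref{lem:pg}, each of the one or three maps applied at time $t$ decreases the squared distance to $\xs_t$ by an amount in $[0,D_t]$.

We first check that
\begin{equation}\label{nine}
(\varepsilon_t')^2\le9KD_t.
\end{equation}
If $r\le2$, then $(\varepsilon_t')^2\le\varepsilon_t^2\le\kappa D_t\le4KD_t$. If $r\ge3$, then \eqref{fcontr} gives $D_t\ge\mu_{r-2}(\varepsilon_t')^2$, and $\mu_{r-2}\ge(r-1)^2/(4\kappa)\ge1/(9K)$.

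From \eqref{nine} and $\varepsilon_{t+1}\le\varepsilon_t'+\Delta_{x,t+1}$, we obtain
\[
\varepsilon_{t+1}^2\le\varepsilon_t^2-\tfrac12D_t+19K\Delta_{x,t+1}^2.
\]
Also, $\varepsilon_t'\le\varepsilon_t\le\sqrt{10KD_t}$, so $\sqrt{D_t}\le2\sqrt{10K}(\varepsilon_t-\varepsilon_t')$. We sum both inequalities, using $\varepsilon_1=\Delta_{x,1}$ and $D_T\le\varepsilon_T^2$:
\begin{equation}\label{sums}
\sum_{t=1}^TD_t\le38KS_x,\qquad\sum_{t=1}^T\sqrt{D_t}\le2\sqrt{10K}\,P_x.
\end{equation}

By \eqref{pg} for the last map at time $t-1$, there is $s_t\in\partial g(x_t)$ with $\|s_t-\sd_{t-1}\|\le\beta\sqrt{D_{t-1}}$. For $t=1$, we take $s_1=\sd_0$. Let $x^+=\G_t(x_t)$. Since $s_t-\sd_t\in\partial\gt_t(x_t)$, Lemma \ref{lem:pg} for the first map at time $t$ gives
\begin{align*}
f_t(x_t)-f_t(\xs_t)&\le\hh_t(x_t)+\gt_t(x^+)+\ip{s_t-\sd_t}{x_t-x^+}\\
&\le\tfrac\beta2D_t+\big(\beta\sqrt{D_{t-1}}+\Delta_{s,t}\big)\sqrt{2D_t}.
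\end{align*}
Therefore $\reg\le2\beta\sum_tD_t+\sum_t\Delta_{s,t}\sqrt{2D_t}$. By \eqref{sums}, the last sum is at most $\sqrt{76KS_xS_s}$, and also at most $\sqrt{80K}\,P_x\max_t\Delta_{s,t}$.
\end{proof}

\section{Minimax dynamic regret analysis}\label{sec:mm}
In this section, we show that the two algorithms together are optimal for Problem \eqref{quad}. We first specify the class of competitors.

An \emph{$r$-query algorithm} is a deterministic rule that knows $n,T,\sigma,\beta,\lambda$ and the initial pair. At time $t$, it plays $x_t$ and receives $\phi_t$. It then makes $r$ adaptive queries. A query consists of a vector $v$ and a function $\psi:[\sigma,\beta]\to\R$, and its answer is $\psi(Q_t)v$. Memory and all other computations are unrestricted.

A gradient of $h_t$, or a proximal step on $h_t$ with any step size, takes one query. Hence O-DR, O-PDR and O-FIST are $r$-query algorithms.

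For $\bar S_x,\bar S_s>0$, we define
\[
\mathcal R(\bar S_x,\bar S_s):=\inf\ \sup\ \reg.
\]
The infimum is over $r$-query algorithms, which may depend on $\bar S_x$ and $\bar S_s$. The supremum is over dimensions, initial pairs and instances of \eqref{quad} with $S_x\le\bar S_x$ and $S_s\le\bar S_s$.

Our lower bound uses the classical resisting oracle and chain construction \cite{nem83,nes04}. These were applied to proximal oracles in \cite{woo16}, and to tracking with gradients in \cite{mad21}. Here, the adversary hides one primal and one dual vector. During a time step, the algorithm can uncover fractions of order $1/N$ and $N/K$ of their squared norms, and the drift of the solutions replaces what was uncovered. The next lemma builds a chain that realizes every such split.

\begin{lemma}\label{lem:chain}
Let $K\ge32$, $N\in[1,K]$, $N'=K/N$, $m=r+1$ and $Y=\sqrt{\sigma\beta}$. There are real numbers $\alpha,\alpha'$ and
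\[
\xi_0=\frac{68}{\sqrt N},\quad\xi_1,\dots,\xi_m\in\Big[0,\frac{68}{\sqrt{rN}}\Big],\quad\zeta_1=0,\quad\zeta_2,\dots,\zeta_m\in\Big[0,\frac{140}{\sqrt{rN'}}\Big]
\]
with the following property. For every orthonormal system $e_0,\dots,e_m$, $d_1,\dots,d_m$, $\bar e,\bar d,\hat e$, there is an orthogonal projector
\[
\Pi=e_0e_0^\top+\sum_{j=1}^rw_jw_j^\top+\Pi',\qquad w_j:=\tfrac12(e_j-e_{j+1}-d_j-d_{j+1}),
\]
where $\Pi'$ is an orthogonal projector onto a subspace of $\mathrm{span}(e_m,d_m,\bar e,\bar d,\hat e)$, such that $Q=\sigma I+(\beta-\sigma)\Pi$ satisfies
\begin{equation}\label{hide}
Q\Big(\bar e+\sum_{j=0}^m\xi_je_j\Big)+Y\Big(\bar d+\sum_{j=1}^m\zeta_jd_j\Big)=\beta\xi_0e_0+\alpha e_1+\alpha'd_1.
\end{equation}
\end{lemma}
\begin{proof}
Let $L=\beta-\sigma\ge\beta/2$, and note that $r^2NN'=\kappa$.

\emph{The end of the chain.} Set
\[
c_0=\Big(\frac2{(1+\frac1{rN})(1+\frac1{rN'})}\Big)^{1/2},\quad c_1=\frac{c_0}{\sqrt{rN}},\quad c_2=\frac{c_0}{\sqrt{rN'}},\quad\eta=\sigma c_1+Yc_2.
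\]
Then
\begin{equation}\label{eta}
\eta(\eta+Lc_1)=(\sigma c_1+Yc_2)(\beta c_1+Yc_2)=Y^2c_0^2\Big(\frac1{rN}+\frac1{rN'}+1+\frac1\kappa\Big)=2Y^2.
\end{equation}
Since $(1-\frac1{rN})(1-\frac1{rN'})\ge0$, we have $c_1^2+c_2^2\le1$. We can thus define
\[
\nu=c_1\bar e+c_2\bar d+\sqrt{1-c_1^2-c_2^2}\;\hat e,\qquad\pi=\eta\nu-\sigma\bar e-Y\bar d.
\]
The vector $\nu$ has unit norm and is orthogonal to $\pi$. By \eqref{eta},
\[
\|\pi\|^2=\sigma^2+Y^2-\eta^2=L(\eta c_1-\sigma)=L\ip\pi{\bar e}.
\]
Hence the orthogonal projector $\Pi_\pi$ onto $\mathrm{span}(\pi)$ satisfies $L\Pi_\pi\bar e=\pi$, also when $\pi=0$.

Let $w_m=\frac12(e_m-d_m)-\nu/\sqrt2$ and $\Pi'=w_mw_m^\top+\Pi_\pi$. The vectors $e_0,w_1,\dots,w_m$ are orthonormal and orthogonal to $\pi$. Therefore $\Pi'$ and $\Pi$ are orthogonal projectors.

\emph{The coefficients.} Start from $\xi_{m+1}=\sqrt2c_1$ and $b_m=\sqrt2\eta$, and define backwards
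\[
\xi_j=\xi_{j+1}+\frac{2b_j}L\quad(1\le j\le m),\qquad b_{j-1}=b_j+2\sigma\xi_j,\quad\zeta_j=\frac{b_j+b_{j-1}}{2Y}\quad(2\le j\le m).
\]
Let $\xi$ and $\zeta$ be the two vectors in parentheses in \eqref{hide}. Then $L\ip{w_j}\xi=b_j$ for $1\le j\le m$, so
\[
Q\xi+Y\zeta=\sigma\xi+L\xi_0e_0+\sum_{j=1}^mb_jw_j+\pi+Y\zeta.
\]
For $2\le j\le m$, the component along $e_j$ is $\sigma\xi_j+(b_j-b_{j-1})/2=0$, and the one along $d_j$ is $Y\zeta_j-(b_j+b_{j-1})/2=0$. The component in $\mathrm{span}(\bar e,\bar d,\hat e)$ is $\sigma\bar e-\eta\nu+\pi+Y\bar d=0$. This proves \eqref{hide}, with $\alpha=\sigma\xi_1+b_1/2$ and $\alpha'=-b_1/2$.

\emph{The bounds.} The sequences $\xi_j$ and $b_j$, $j\ge1$, are positive and decreasing. Since $m\le2r$,
\[
\xi_1\le\xi_{m+1}+8rb_1/\beta,\qquad b_1\le b_m+2r\sigma\xi_1.
\]
As $16r^2\sigma/\beta\le1/2$, it follows that $\xi_1\le2\xi_{m+1}+16rb_m/\beta$. From $c_0\le\sqrt2$ and $Y/\sqrt{rN'}=\sigma\sqrt{rN}$, we get $\xi_{m+1}\le2/\sqrt{rN}$ and $b_m\le4\sigma\sqrt{rN}$. Hence
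\[
\xi_1\le\frac{4+64/N'}{\sqrt{rN}}\le\frac{68}{\sqrt{rN}},\qquad b_1\le140\,\sigma\sqrt{rN}=\frac{140\,Y}{\sqrt{rN'}}.\qedhere
\]
\end{proof}

To fit the chain to the $\ell_1$ norm, we need directions with small entries.

\begin{lemma}\label{lem:flat}
Let $\ell$ be a positive even integer. Given $2\ell$ coordinates and at most $\ell/2$ vectors, there is a unit vector $v$, supported on those coordinates and orthogonal to those vectors, such that $\|v\|_\infty\le\ell^{-1/2}$ and at least $\ell/4$ entries equal $-\ell^{-1/2}$.
\end{lemma}
\begin{proof}
Split the coordinates into two sets of size $\ell$. On each set, consider the polytope of the points of $[-1,1]^\ell$ that satisfy the orthogonality conditions, and take a vertex. Call these vertices $v_1$ and $v_2$. Each has at least $\ell/2$ entries equal to $\pm1$, so $\ell/2\le\|v_i\|^2\le\ell$. Up to a change of sign, $v_1$ has at least $\ell/4$ entries equal to $-1$. Choose $\vartheta\in[0,1]$ with $\|v_1+\vartheta v_2\|^2=\ell$, and set $v=(v_1+\vartheta v_2)/\sqrt\ell$.
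\end{proof}

We can now prove the main result.

\begin{theorem}\label{th:main}
There is a universal constant $c>0$ such that, for all $\lambda>0$, $0<\sigma\le\beta$, $r\ge1$, $\bar S_x,\bar S_s>0$ and $T\ge K^2$,
\[
c\,\Psi(\bar S_x,\bar S_s)\le\mathcal R(\bar S_x,\bar S_s)\le544\,\Psi(\bar S_x,\bar S_s),
\]
with $\Psi$ given by \eqref{rate}-\eqref{defN}. The upper bound is attained by O-PDR if $N<K$, and by O-FIST if $N=K$. It holds for every $T$ and every problem satisfying Assumption \ref{ass}.
\end{theorem}
If $\omega\le K$, then $\omega\le N\le\kappa$, and the first term of $\Psi$ dominates the second. For $r\le\sqrt\kappa$, the theorem therefore reads
\[
\mathcal R\asymp
\begin{cases}
\beta\bar S_x,&\omega\le r^2/\kappa,\\[1mm]
\dfrac{\beta\sqrt\kappa}{r(\sigma\beta)^{1/4}}\,\bar S_x^{3/4}\bar S_s^{1/4},&r^2/\kappa\le\omega\le\kappa/r^2,\\[3mm]
\dfrac{\beta\kappa}{r^2}\bar S_x+\dfrac{\sqrt\kappa}r\sqrt{\bar S_x\bar S_s},&\omega\ge\kappa/r^2.
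\end{cases}
\]
For $r\ge\sqrt\kappa$, the rate is $\beta\bar S_x+\sqrt{\bar S_x\bar S_s}$, and further iterations do not improve it.

\begin{proof}
Throughout, $N$ and $\omega$ are computed from $\bar S_x$ and $\bar S_s$. If $N=K$, the upper bound follows from Theorem \ref{th:fist}. If $N<K$, then $K>1$ and $N^4\ge K^2\omega^2$, that is, $K^2\bar S_s/(\sigma N^3)\le\beta N\bar S_x$. The upper bound then follows from Corollary \ref{cor:tuned}.

For the lower bound, assume first that $N\ge32$. Then $K\ge32$, and $N/N'=N^2/K\le\omega$. We use the numbers given by Lemma \ref{lem:chain}. Their bounds imply
\begin{equation}\label{rho}
\rho_x:=\Big(1+\sum_{j=0}^m\xi_j^2\Big)^{1/2}\le1+\frac{10^4}N,\qquad
\rho_s:=\Big(1+\sum_{j=1}^m\zeta_j^2\Big)^{1/2}\le1+\frac{10^4}{N'}.
\end{equation}

\emph{Step 1: parameters.} Let $C_0=4\cdot10^8$, and define $X,Z>0$ by
\[
X^2=\frac{N^2\bar S_x}{2C_0T},\qquad Z^2=\frac{\bar S_s}{4T}.
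\]
Choose an even $\ell\ge2+2(r+1)T$ with $\max\{Z,140XY\}\le\lambda\sqrt\ell$, and put $M=X\xi_0/\sqrt\ell$. Partition the coordinates into two sets $\I$ and $\J$. The initial pair is
\[
\xs_0=M\mathbf 1_\I,\qquad\sd_0=\lambda\mathbf 1_\I.
\]

To \emph{draw} a vector means to apply Lemma \ref{lem:flat} on $2\ell$ coordinates not used before, requiring orthogonality to $\xs_0$ and to all actions and query vectors produced so far. Drawn vectors have disjoint supports. Those named $e_{t,j}$ are drawn in $\I$, and those named $d_{t,j}$ in $\J$. The construction uses at most
\[
U=2\ell\big((2m+1)T+\lceil N\rceil+2\big)
\]
coordinates. We take $|\J|\ge U$, and $|\I|$ so large that
\begin{equation}\label{big}
\sigma M^2(|\I|-U-2\ell)\ge ZX\xi_0.
\end{equation}

\emph{Step 2: the interaction.} Fix an $r$-query algorithm. We write $\xi^{(t)}=\sum_{j=0}^m\xi_je_{t,j}$ and $\zeta^{(t)}=\sum_{j=1}^m\zeta_jd_{t,j}$, and we form $w_{t,j}$ as in Lemma \ref{lem:chain}.

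After $x_t$ is played, the adversary draws $e_{t,0}$. If there are $2\ell$ unused coordinates in $\I$ on which $x_t\ge M/2$, it uses them for this draw, and we call $t$ \emph{regular}. Let $\mathcal A_t$ be the set on which $e_{t,0}=-\ell^{-1/2}$, and let $\chi_t=\ell^{-1/2}\mathbf 1_{\mathcal A_t}$, so that $\|\chi_t\|\le1$. The adversary then draws $e_{t,1}$ and $d_{t,1}$, and announces
\[
\phi_t=-\sigma\xs_0-\sd_0+Z\chi_t-X\sum_{t'<t}\big(\sigma\xi^{(t')}+Y\zeta^{(t')}\big)-X(\beta\xi_0e_{t,0}+\alpha e_{t,1}+\alpha'd_{t,1}).
\]
After the $k$-th query $(\psi,v)$, it draws $e_{t,k+1}$ and $d_{t,k+1}$, and answers
\begin{equation}\label{answer}
\psi(\sigma)v+\big(\psi(\beta)-\psi(\sigma)\big)\Big(\ip{e_{t,0}}ve_{t,0}+\sum_{j=1}^k\ip{w_{t,j}}vw_{t,j}\Big).
\end{equation}
Both expressions involve only vectors that have already been drawn.

\emph{Step 3: a consistent instance.} After time $T$, draw $\bar d_T$ and $\hat e$ in $\J$. Draw $\lceil N\rceil$ more vectors in $\I$, and let $\bar e_T$ be their normalized sum. Then $\|\bar e_T\|_\infty\le(N\ell)^{-1/2}\le\xi_0/\sqrt\ell$. For $t=T,\dots,1$, define
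\begin{equation}\label{back}
\bar e_{t-1}=\frac{\xi^{(t)}+\bar e_t}{\rho_x},\qquad\bar d_{t-1}=\frac{\zeta^{(t)}+\bar d_t}{\rho_s}.
\end{equation}
By induction, $\bar e_t$ and $\bar d_t$ are unit vectors supported in $\I$ and $\J$, respectively. They are combinations of vectors drawn after time $t$, other than $\hat e$. Thus $(e_{t,j})_j,(d_{t,j})_j,\bar e_t,\bar d_t,\hat e$ is an orthonormal system. Let $\Pi_t$, $\Pi_t'$ and $Q_t$ be the matrices that Lemma \ref{lem:chain} assigns to it.

The $k$-th query vector at time $t$ is orthogonal to all vectors drawn after it. It is therefore orthogonal to $w_{t,j}$ for $j>k$ and, since $m>k$, to the range of $\Pi_t'$. Hence \eqref{answer} equals $\psi(Q_t)v$. As the algorithm is deterministic, on the fixed instance $(Q_t,\phi_t)_{t\le T}$ it plays the same actions as in Step 2.

\emph{Step 4: the solutions.} We claim that, for $t\ge1$,
\[
\xs_t=\xs_0+X\Big(\sum_{t'\le t}\xi^{(t')}+\bar e_t\Big),\qquad
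\sd_t=\sd_0+XY\Big(\sum_{t'\le t}\zeta^{(t')}+\bar d_t\Big)-Z\chi_t.
\]
The projector $\Pi_t$ annihilates $\xs_0$ and all vectors drawn before time $t$. So \eqref{hide} gives $Q_t\xs_t+\phi_t+\sd_t=0$. It remains to check that $\sd_t\in\partial g(\xs_t)$.

By \eqref{back} and $\rho_x\ge1$, each $e_{t',j}$ appears in $\xs_t-\xs_0$ with a coefficient in $[0,X\xi_0]$, and $\bar e_T$ with a coefficient in $[0,X]$. The supports are disjoint, so $\|\xs_t-\xs_0\|_\infty\le M$. Similarly, each drawn vector in $\J$ appears in $\sd_t$ with a coefficient in $[0,140XY]$. Coordinate by coordinate, we obtain:
\begin{itemize}
\item on $\I\setminus\mathcal A_t$, $\xs_t\ge0$ and $\sd_t=\lambda$;
\item on $\mathcal A_t$, $\xs_t=M-X\xi_0/\sqrt\ell=0$ and $\sd_t=\lambda-Z/\sqrt\ell\in[0,\lambda]$;
\item on $\J$, $\xs_t=0$ and $|\sd_t|\le140XY/\sqrt\ell\le\lambda$.
\end{itemize}
This proves the claim.

\emph{Step 5: the path lengths.} By \eqref{back}, $\xs_1-\xs_0=X\rho_x\bar e_0$, and $\xs_t-\xs_{t-1}=X(\rho_x-1)\bar e_{t-1}$ for $t\ge2$. From \eqref{rho} and $T\ge K^2\ge N^2$,
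\[
S_x\le X^2\big(\rho_x^2+T(\rho_x-1)^2\big)\le\frac{C_0X^2T}{N^2}\le\bar S_x.
\]
The same computation applies to the part of $\sd_t$ in $\J$. On $\I$, each squared increment of $\sd_t$ is at most $2Z^2$. Therefore
\[
S_s\le\frac{C_0X^2Y^2T}{(N')^2}+2Z^2T=\frac{\sigma\beta\bar S_x}2\Big(\frac N{N'}\Big)^2+\frac{\bar S_s}2\le\bar S_s.
\]

\emph{Step 6: the regret.} We have $Q_te_{t,0}=\beta e_{t,0}$ and $\ip{x_t-\xs_t}{e_{t,0}}=-X\xi_0$. Hence $\hh_t(x_t)\ge\beta X^2\xi_0^2/2$.

Next, $\gt_t(x)=\sum_i(\lambda|x_i|-\sd_{t,i}x_i)$ is a sum of non-negative terms. If $t$ is regular, the terms in $\mathcal A_t$ give
\[
\gt_t(x_t)\ge\frac\ell4\cdot\frac Z{\sqrt\ell}\cdot\frac M2=\frac{ZX\xi_0}8.
\]
If $t$ is not regular, then $x_t<M/2$ on at least $|\I|-U-2\ell$ coordinates of $\I$ that are never used. On these coordinates $\xs_t=M$, so \eqref{F2} and \eqref{big} give $\hh_t(x_t)\ge ZX\xi_0/8$. Summing over $t$,
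\begin{equation}\label{final}
\reg\ge T\max\Big\{\frac{\beta X^2\xi_0^2}2,\frac{ZX\xi_0}8\Big\}.
\end{equation}
Since $TX^2\xi_0^2=68^2N\bar S_x/(2C_0)$ and $TZ^2=\bar S_s/4$, the right-hand side is at least a universal multiple of $\Psi(\bar S_x,\bar S_s)$.

\emph{Step 7: the case $N<32$.} No chain is needed. Take $\xi_0=1$ and $X^2=\bar S_x/T$, and choose the other parameters as in Step 1. At time $t$, draw only $e_{t,0}$, by the rule of Step 2, and set
\[
Q_t=\beta I,\quad\xs_t=\xs_0+X\sum_{t'\le t}e_{t',0},\quad\sd_t=\sd_0-Z\chi_t,\quad\phi_t=-\beta\xs_t-\sd_t.
\]
As in Step 4, $\sd_t\in\partial g(\xs_t)$. Moreover, $S_x=\bar S_x$ and $S_s\le\bar S_s$. Step 6 again gives \eqref{final}, whose right-hand side is now $\max\{\beta\bar S_x/2,\sqrt{\bar S_x\bar S_s}/16\}$. Since $N<32$, this is at least a universal multiple of $\Psi(\bar S_x,\bar S_s)$.
\end{proof}

Choosing $N$ in Theorem \ref{th:main} requires the ratio of the two budgets. Without this knowledge, each step size in Corollary \ref{cor:tuned} still gives a pair of coefficients that cannot both be improved by more than a constant factor.

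\begin{corollary}
Let $K>1$, $N\in[1,K]$ and $T\ge K^2$. No $r$-query algorithm satisfies \eqref{tuned} on all instances of \eqref{quad} with $272$ replaced by a constant smaller than $c/2$.
\end{corollary}
\begin{proof}
Choose budgets with $\omega=N^2/K$. The expression in parentheses in \eqref{tuned} is then at most $2\beta N\bar S_x$, while $\mathcal R\ge c\beta N\bar S_x$.
\end{proof}

\section{Conclusions}\label{sec:con}
We have shown that online splitting can track the solutions of non-smooth composite problems with a regret governed by squared path lengths alone. For $\ell_1$-regularized quadratic costs, we have determined the optimal dependence on the primal drift, the dual drift, the conditioning and the number of iterations. The lower bound concerns deterministic algorithms that query the current matrix $Q_t$, in sufficiently high dimension. We have not settled the rates in fixed dimension, with randomization, or with queries to past matrices. It also remains open whether a single algorithm attains \eqref{rate} without knowing $S_s/S_x$.

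\end{document}
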